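# Coresets, Widths, and Metric Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

A coreset for maximizing a smooth concave function over the convex hull of a point set $P$ is a subset whose own optimum has duality gap at most $\epsilon$ for the whole problem. The standard bounds on its size are the dimension of $P$, and $O(R^2/\epsilon)$ for a set of diameter $R$. Here the worst-case size is determined for every Euclidean point set, up to a small factor.

The fully corrective Frank-Wolfe algorithm, if it discards points of weight zero, finds a coreset whose size is bounded by the metric entropy of the hull at a scale of order $\sqrt\epsilon$. For Matérn kernels of smoothness $\nu$ in $d$ variables, this replaces $1/\epsilon$ by the optimal $\epsilon^{-d/(d+2\nu)}$. For an arbitrary set, let $r$ be the least $k$ such that $P$ is within $\sqrt{k\epsilon}$ of a $k$-flat. Sparse approximate solutions need $\Theta(r)$ points, and coresets need $O(r\log r+r\log\log(R^2/\epsilon))$. The iterated logarithm is necessary, so coreset size is not bounded by any function of sparsity alone.

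## 1 Introduction

Let $P=\{p_1,\dots,p_n\}$ be a set of diameter $R>0$ in a Euclidean space of any dimension, and let $A$ be the matrix with columns $p_i$. The subject of this paper is the problem

$$\max_{x\in S} f(x),\qquad f(x):=\hat f(Ax)+b^Tx, \tag{1}$$

where $S$ is the unit simplex of $\mathbb R^n$, the vector $b$ is arbitrary, and $\hat f$ is concave on the whole space with a 1-Lipschitz gradient. Call such an $f$ *admissible*, and write $f^*$ for its maximum. Other Lipschitz constants are handled by rescaling $P$. Every concave quadratic has this form, so the examples include minimum enclosing balls, nearest points in polytopes, and support vector machines.

The duality gap at $x$ is
$$g(x):=\max_i\nabla f(x)_i-x^T\nabla f(x)\ \ge\ f^*-f(x).$$
For a set $N$ of indices, let $x_N$ maximize $f$ on the corresponding face $S_N$. Following Clarkson [Cla10, Definition 4.1], but without his normalization, call $N$ an *$\epsilon$-coreset* if $g(x_N)\le\epsilon$.

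A coreset is harder to obtain than a sparse approximate solution, because its weights cannot be chosen: they are whatever the subproblem dictates. Clarkson showed that both objects nevertheless exist with size $O(R^2/\epsilon)$. We ask how large each must be for a given $P$, and whether the two sizes still agree.

Let $\mathrm{cs}(P,\epsilon)$ be the least $m$ such that every admissible problem, on every subset of $P$, has an $\epsilon$-coreset of size at most $m$. Define $\mathrm{sp}(P,\epsilon)$ in the same way, asking only for a point with at most $m$ nonzero entries and value at least $f^*-\epsilon$. Plainly $\mathrm{sp}\le\mathrm{cs}$.

The *width* $W_k$ is the least $D$ such that some flat of dimension at most $k$ passes within $D$ of every point of $P$. Put
$$r=r(\epsilon):=\min\{k\ge1: W_k^2\le k\epsilon\},\qquad \kappa:=4+R^2/\epsilon .$$
The number $r$ is at most the dimension of $P$ and at most $\lceil R^2/\epsilon\rceil$, and it can be far below both.

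> **Algorithm 1.1.** Given $f$, $\epsilon>0$, and a possibly empty set $K$ of indices to keep:
>
> Let $x_{(0)}:=x_K$, or any vertex of $S$ if $K$ is empty.
>
> For $t=0,1,\dots$:
> - if $g(x_{(t)})\le\epsilon$, return the support of $x_{(t)}$;
> - let $i_t:=\arg\max_i\nabla f(x_{(t)})_i$;
> - let $x_{(t+1)}:=x_N$, where $N:=K\cup\operatorname{supp}x_{(t)}\cup\{i_t\}$.

*Figure 1. The fully corrective algorithm, with points of weight zero discarded.*

The results are as follows.

- **An entropy bound (§3).** With $K$ empty, Algorithm 1.1 returns an $\epsilon$-coreset of size at most
$$1+\log_2\mathcal N(\operatorname{conv}P,\sqrt\epsilon/17),$$
where $\mathcal N(X,\rho)$ is the least number of balls of radius $\rho$ covering $X$. If $W_k\le B(k+1)^{-\alpha}$ for all $k$, the size is $O(1+(B^2/\epsilon)^{1/(1+2\alpha)})$. The algorithm needs no knowledge of the geometry.
- **Nearly matching bounds for every set (§2, §4).** For all $P$ and $\epsilon$,
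$$\mathrm{sp}(P,\epsilon)=\Theta(r),\qquad \Omega(r)\le \mathrm{cs}(P,\epsilon)\le O(r\log 2r+r\log\log\kappa).$$
- **A separation (§5).** For all $k,J\ge1$, there is a nearest-point problem with $r\le 2k$ and $\log\log(\kappa/k)=O(J)$ whose only $\epsilon$-coreset has $kJ+1$ points. The preceding upper bound is thus attained, up to a constant, once $J\ge\log 2k$.

### 1.1 Sparse approximation

Maurey's sampling argument gives $\mathrm{sp}=O(R^2/\epsilon)$. Makovoz [Mak96] improved it for sets with small covering numbers, and Reis and Rothvoss [RR22] gave bounds through discrepancy theory. Hayakawa [Hay26] studies the related problem of kernel quadrature with positive weights.

The estimate $\mathrm{sp}=\Theta(r)$ is in the spirit of this work, and serves here as a baseline. Its upper half is proved with the concave penalty of Zhang [Zha10], which also controls the duality gap. Its lower half uses restricted invertibility [SS12].

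### 1.2 Coresets

Dimension-free coresets were introduced for enclosing balls by Bădoiu, Har-Peled and Indyk [BHPI02]. The order $1/\epsilon$ is optimal over all point sets, and the constants are well understood [BC08, GJ09, Cla10]. The same bound underlies core vector machines [TKC05], whatever the kernel.

Better sparse approximations do yield coresets, since a face with primal error $\epsilon^2/2R^2$ has gap at most $\epsilon$ when $\epsilon\le R^2$ (compare [Cla10, Theorem 4.4]). But when the widths decay polynomially, this route squares the size. I know of no earlier bound that avoids this loss, and no earlier separation of $\mathrm{cs}$ from $\mathrm{sp}$.

### 1.3 Greedy approximation and entropy

With $K$ empty, Algorithm 1.1 is Clarkson's Algorithm 4.2 together with the deletion rule of Wolfe [Wol76] and von Hohenbalken [vH77]. That rule is known to keep the number of stored points within the dimension; see also [ZGU18]. Theorem 3.2 below is a quantitative form of this fact. It also supplies a provable benefit of optimizing within the current face, which Clarkson observed was lacking [Cla10, §3].

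The closest earlier argument is that of Li and Siegel [LS24], who bound the error of the orthogonal greedy algorithm by entropy numbers. The comparison of a simplex with a union of balls is taken from them. The comparison of triangular determinants with widths follows DeVore, Petrova and Wojtaszczyk [DPW13].

In the orthogonal greedy algorithm the coefficients are unconstrained, and the residual stays orthogonal to everything chosen earlier. On the simplex this fails. The remedy here is to examine only those iterations whose points survive to the end. The resulting bounds concern the size of the output, and not the number of iterations.

### 1.4 Outline

Section 2 treats sparse solutions. Section 3 analyzes Algorithm 1.1, and §4 shows how to choose $K$. The separation is proved in §5, and §6 gives applications.

## 2 Primal and Primal/Dual Approximation

### 2.1 Preliminaries

Put
$$u(x):=\nabla\hat f(Ax),\qquad v_i(x):=\nabla f(x)_i-x^T\nabla f(x).$$
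Then $g(x)=\max_i v_i(x)$ and $x^Tv(x)=0$. The standard inequalities for a concave function with 1-Lipschitz gradient [Nes04, Theorem 2.1.5] read, for $x,y\in S$,

$$f(y)\ \ge\ f(x)+y^Tv(x)-\tfrac12\|Ay-Ax\|^2, \tag{2}$$

$$f(y)\ \le\ f(x)+y^Tv(x)-\tfrac12\|u(y)-u(x)\|^2. \tag{3}$$

A point $x\in S_N$ is optimal on $S_N$ exactly when $v_i(x)\le0$ for all $i\in N$. In that case $v_i(x)=0$ on the support of $x$. By (3), two maximizers on $S_N$ have the same gradient, and hence the same $v$. So the definition of a coreset does not depend on the choice of $x_N$.

By the definition of $r$, we can write

$$p_i=a_i+z_i,\qquad \|z_i\|^2\le r\epsilon, \tag{4}$$

with the $a_i$ in a flat of dimension at most $r$. The vectors $\bar a_i:=(a_i,1)$ then span a space of dimension at most $r+1$.

### 2.2 Sparse solutions

**Theorem 2.1.** *Every admissible $f$ has a point $x\in S$ with at most $5r+1$ nonzero entries and $g(x)\le\epsilon$.*

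*Proof.* Define $\phi$ on $[0,1]$ by $\phi(0)=0$ and $\phi'(t)=\epsilon\max\{0,1-3rt\}$. Let $x$ maximize $F(x):=f(x)-\sum_i\phi(x_i)$ on $S$. There is a number $\zeta$ with $\nabla f(x)_i-\phi'(x_i)\le\zeta$ for all $i$, with equality on the support. Since $0\le\phi'\le\epsilon$, it follows that $g(x)\le\epsilon$.

At most $3r$ entries of $x$ are $1/(3r)$ or more. Let $I$ index the other nonzero entries, and suppose $|I|\ge2r+2$. The vectors $s$ supported on $I$ with $\sum_i s_i\bar a_i=0$ form a space of dimension at least $|I|/2$. On this space $\sum_i s_i=0$ and $As=\sum_i s_iz_i$. The sum of $\|As\|^2$ over an orthonormal basis is at most $\sum_{i\in I}\|z_i\|^2\le|I|r\epsilon$. So some unit vector $s$ in the space has $\|As\|^2\le2r\epsilon$.

For small $t>0$, both $x\pm ts$ lie in $S$, and (2) gives
$$F(x+ts)+F(x-ts)-2F(x)\ \ge\ (-2r\epsilon+3r\epsilon)t^2>0 .$$
This contradicts the choice of $x$. Hence $|I|\le2r+1$. □

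For the converse we use a case of [SS12, Theorem 2]. If $\Pi$ is an orthogonal projection of rank $k$ on $\mathbb R^r$, there is a set $I$ of $\lfloor k/4\rfloor$ coordinates such that $\|\Pi s\|^2\ge\frac{k}{4r}\|s\|^2$ for all $s$ supported on $I$.

**Theorem 2.2.** *If $r\ge8$, then $P$ has a subset of $m=\lfloor r/8\rfloor$ points with the following property. Let $y$ be its centroid, and let $f(x)=-\frac12\|Ax-y\|^2$ on this subset. Then every $x$ with $f(x)\ge f^*-\epsilon/5$ has more than $m/2$ nonzero entries.*

*Proof.* Put $W:=W_{r-1}$, so that $W^2>(r-1)\epsilon$. Choose $q_0,\dots,q_r\in P$ spanning an $r$-simplex of largest volume. By maximality, each vertex is at distance at least $W$ from the flat through the others.

Let $G$ be the Gram matrix of the vectors $q_i-q_0$, for $1\le i\le r$. Each diagonal entry of $G^{-1}$ is then at most $W^{-2}$. Hence at least $r/2$ eigenvalues of $G$ are at least $W^2/2$, and $G\succeq\frac12W^2\Pi$ for a projection $\Pi$ of rank at least $r/2$. The cited theorem gives a set $I$ of $m$ indices with $s^TGs\ge W^2\|s\|^2/16$ for all $s$ supported on $I$.

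Use the points $q_i$ with $i\in I$. If $x$ has at most $m/2$ nonzero entries, then $s:=x-(1/m,\dots,1/m)$ has sum zero and $\|s\|^2=\|x\|^2-1/m\ge1/m$. Therefore
$$f^*-f(x)=\tfrac12s^TGs\ \ge\ \frac{W^2}{32m}>\frac{(r-1)\epsilon}{4r}>\frac\epsilon5 .\qquad□$$

Widths do not increase with $k$, so $r(\epsilon)\le5r(5\epsilon)$. They also do not increase on passing to a subset. Theorem 2.1, together with Theorem 2.2 applied at $5\epsilon$, therefore gives $\mathrm{sp}(P,\epsilon)=\Theta(r)$ and $\mathrm{cs}(P,\epsilon)=\Omega(r)$.

## 3 Coresets

### 3.1 One iteration

Each iterate of Algorithm 1.1 is optimal on the face given by $K$ and its own support. In particular, the returned set is an $\epsilon$-coreset.

For an iteration $t$ that does not stop, put $g_t:=g(x_{(t)})>\epsilon$, and let $\xi_t$ be the weight of $i_t$ in $x_{(t+1)}$. There is an affine function $\ell_t$, with gradient $(u(x_{(t)})-u(x_{(t+1)}))/g_t$, such that

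$$\ell_t(p_i)=\frac{v_i(x_{(t)})-v_i(x_{(t+1)})}{g_t}\qquad\text{for all }i. \tag{5}$$

Let $\lambda_t$ be the norm of this gradient.

**Lemma 3.1.** *For any $K$, the algorithm stops after at most $1+4R^2/\epsilon$ updates. Moreover:*

1. *$\ell_t(p_{i_t})=1$, and $\ell_t(p_i)=0$ when $i$ is in the supports of both $x_{(t)}$ and $x_{(t+1)}$;*
2. *$\sum_t\lambda_t^2\le4/\epsilon$;*
3. *$\xi_t\ge\epsilon\lambda_t^2$ and $\xi_t\ge\min\{1/2,\ \epsilon/4R^2\}$.*

*Proof.* Put $h_t:=f^*-f(x_{(t)})$ and $\gamma_t:=h_t-h_{t+1}$. Since $g_t>0$, we have $\gamma_t>0$. Applying (3) to the two iterates, in both orders, gives

$$\tfrac12\lambda_t^2g_t^2\ \le\ \gamma_t\ \le\ \xi_tg_t-\tfrac12\lambda_t^2g_t^2 . \tag{6}$$

Thus $\xi_t>0$, so $v_{i_t}(x_{(t+1)})=0$, and (1) of the lemma follows. Also $\xi_t\ge g_t\lambda_t^2\ge\epsilon\lambda_t^2$.

By (5), $\ell_t(Ax_{(t+1)})=x_{(t+1)}^Tv(x_{(t)})/g_t\le\xi_t$. Since $\ell_t(p_{i_t})=1$, this gives $\lambda_tR\ge1-\xi_t$. So either $\xi_t\ge1/2$ or $\lambda_t\ge1/(2R)$, which completes part 3.

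Since $g_t\ge\max\{h_t,\epsilon\}$,

$$\sum_t\frac{\gamma_t}{g_t^2}\ \le\ \int_0^\infty\frac{dh}{\max\{h,\epsilon\}^2}=\frac2\epsilon . \tag{7}$$

With (6), this proves part 2.

Finally, by (2), a step of length $\alpha\in[0,1]$ toward vertex $i_t$ gains at least $\alpha g_t-\alpha^2R^2/2$. Taking $\alpha=1$ shows that $h_1\le R^2/2$, and then that $g_t\le R^2$ for $t\ge1$. Taking $\alpha=g_t/R^2$ gives $\gamma_t/g_t^2\ge1/(2R^2)$ for $t\ge1$. Now (7) bounds the number of updates. □

### 3.2 The survivors

Fix an iterate $x_{(T)}$. Call the indices in its support but outside $K$ the *survivors*. Date each survivor by the last iteration before $T$ that selected it. A starting vertex that was never selected has date $-1$.

An index outside $K$ that leaves the support can return only by being selected. So a survivor with date $t$ is in the support of each of $x_{(t+1)},\dots,x_{(T)}$. Lemma 3.1 then gives the following fact.

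> **(∗)** If a survivor has date $t\ge0$, then $\ell_t$ equals $1$ at that survivor and vanishes at every survivor with an earlier date.

This holds however many other points were added and discarded in between.

**Theorem 3.2.** *Run Algorithm 1.1 with $K$ empty. Let $q_0,\dots,q_m$ be the points in the support of any iterate, in order of date. Let $\delta_j$ be the distance from $q_j$ to the affine hull of $q_0,\dots,q_{j-1}$. Then every $\delta_j$ is positive, and*
$$\sum_{j=1}^m\frac1{\delta_j^2}\ \le\ \frac4\epsilon .$$

*Proof.* If $q_j$ has date $t$, then (∗) gives $\lambda_t\delta_j\ge1$. The dates are distinct, so part 2 of Lemma 3.1 applies. □

The estimate $\delta_j\le R$ recovers Clarkson's bound $m=O(R^2/\epsilon)$. The estimate $\delta_j>0$ recovers the bound by the dimension. For intermediate information, use the inequality of arithmetic and geometric means:

$$\prod_{j=1}^m\delta_j^2\ \ge\ (m\epsilon/4)^m . \tag{8}$$

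### 3.3 Entropy and widths

**Theorem 3.3.** *With $K$ empty, every iterate of Algorithm 1.1, and hence the returned coreset, has support size at most $1+\log_2\mathcal N(\operatorname{conv}P,\sqrt\epsilon/17)$.*

*Proof.* Assume $m\ge1$. By (8), the simplex spanned by $q_0,\dots,q_m$ has $m$-dimensional volume
$$\frac1{m!}\prod_j\delta_j\ \ge\ (\epsilon/4m)^{m/2}.$$
A ball of radius $\rho$ meets the flat of this simplex in volume at most $(2\pi e\rho^2/m)^{m/2}$. With $\rho=\sqrt\epsilon/17$, covering the simplex therefore takes at least $(289/8\pi e)^{m/2}\ge2^m$ balls. □

**Theorem 3.4.** *With $K$ empty, if an iterate has support size $m+1\ge2$, then*

$$m\epsilon\ \le\ 87\Big(\prod_{i=1}^mW_{\lfloor i/2\rfloor}^2\Big)^{1/m}. \tag{9}$$

*In particular:*

1. *if $W_k\le B(k+1)^{-\alpha}$ for all $k\ge0$, where $\alpha\ge0$, then $m\le87(B^2/\epsilon)^{1/(1+2\alpha)}$;*
2. *$m\epsilon\le87\,W_0W_{\lfloor m/4\rfloor}$;*
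3. *$m\le\max\{174r,\ 2r\log_2(R^2/r\epsilon)\}$.*

*Proof.* Let $\sigma_1\ge\dots\ge\sigma_m$ be the singular values of the matrix with columns $q_j-q_0$. Then $\prod_i\sigma_i=\prod_j\delta_j$.

For each $k$, all columns lie within $2W_k$ of one subspace of dimension at most $k$. Hence $\sum_{i>k}\sigma_i^2\le4mW_k^2$. Taking $k=\lfloor i/2\rfloor$ gives $\sigma_i^2\le8mW_{\lfloor i/2\rfloor}^2/i$. Multiply these bounds, and use (8), $m!\ge(m/e)^m$, and $32e<87$. The result is (9).

For part 1, the geometric mean in (9) is at most $B^2(2e/m)^{2\alpha}$. For part 2, at least half of the factors are at most $W_{\lfloor m/4\rfloor}^2$, and the others are at most $W_0^2$. For part 3, all but at most $2r$ factors are at most $r\epsilon$, and all are at most $R^2$. This gives $(m/87r)^m\le\max\{1,R^2/r\epsilon\}^{2r}$. □

## 4 Coresets Via a Warm Start

Part 3 of Theorem 3.4 exceeds the sparsity by a factor of order $\log\kappa$. A suitable set $K$ reduces this dependence exponentially.

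**Theorem 4.1.** *For every admissible $f$ there is a set $K$ of at most $7r+4$ indices for which Algorithm 1.1 returns an $\epsilon$-coreset of size $O(r\log2r+r\log\log\kappa)$.*

The proof classifies the points by the largest weight $\mu$ that they can have in a nearly optimal solution. The set $K$ keeps the low-dimensional part of every $\ell_t$ at most $O(r^2/\mu)$ at such a point. On the other hand, an iteration that selects the point has $\lambda_t^2\le\mu/\epsilon$. For small $\tau$, these two facts allow only $O(r)$ survivors in the whole range $\tau^2<\mu\le\tau$.

Write $\|M\|_*$ for the sum of the singular values of a matrix $M$.

**Lemma 4.2.** *Let $M=M'+M''$ be an $m\times m$ matrix of determinant one. Suppose that $M'$ has rank at most $k\le m/2$, and entries of magnitude at most $H$, where $H\ge1$. Suppose that $\|M''\|_*\le\beta m/2$, where $0<\beta\le1$. Then*
$$\beta^{-m/2}\le(2mH)^k .$$

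*Proof.* Every singular value of $M$ is at most $mH+m/2\le2mH$. Also $\sigma_{k+i}(M)\le\sigma_i(M'')$. So the last $m-k$ singular values have mean at most $\beta$, and product at most $\beta^{m-k}\le\beta^{m/2}$. The product of all $m$ singular values is one. □

*Proof of Theorem 4.1.* We use the decomposition (4).

**Choosing $K$.** Let
$$Y:=\{y\in S:f(y)\ge f^*-\epsilon\},\qquad \mu_i:=\max_{y\in Y}y_i .$$
Among the vectors $\mu_i\bar a_i$, choose a basis for their span that has largest volume. (This is a barycentric spanner in the sense of [AK08].) Let $I$ index the basis, so $|I|\le r+1$. By Cramer's rule, for every $i$,

$$\mu_i\bar a_i=\sum_{k\in I}c_{ik}\,\mu_k\bar a_k,\qquad |c_{ik}|\le1 . \tag{10}$$

For each $k\in I$ take a point of $Y$ attaining $\mu_k$, and let $\bar y$ be the average of these points. Then $\bar y\in Y$, and $\bar y_k\ge\mu_k/(r+1)$ for $k\in I$.

Apply Carathéodory's theorem for cones to the vectors $(\bar a_i,v_i(\bar y))$ with $i\notin I$. It gives a vector $y'\ge0$ that agrees with $\bar y$ on $I$, has at most $r+2$ other nonzero entries, and satisfies
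$$\sum_i y'_i\bar a_i=\sum_i\bar y_i\bar a_i,\qquad y'^Tv(\bar y)=0 .$$
Thus $y'\in S$ and $\|Ay'-A\bar y\|^2\le4r\epsilon$. By (2), $f(y')\ge f^*-3r\epsilon$.

Let $K$ consist of the support of $y'$, which contains $I$, and the support of the point from Theorem 2.1. Then $|K|\le7r+4$, and every iterate lies in $Y$. In particular $\xi_t\le\mu_{i_t}$, so Lemma 3.1 gives

$$\lambda_t^2\le\mu_{i_t}/\epsilon,\qquad \mu_{i_t}\ge\min\{1/2,\ \epsilon/4R^2\}. \tag{11}$$

**Bounding the functions $\ell_t$.** Every iterate $x$ has $v_i(x)\le0$ on $K$. So (3) gives
$$\sum_iy'_i|v_i(x)|\le f(x)-f(y')\le3r\epsilon .$$
Hence $\sum_{k\in I}\mu_k|v_k(x)|\le6r^2\epsilon$, and by (5), $\sum_{k\in I}\mu_k|\ell_t(p_k)|\le12r^2$.

By (4) and (11), $|\ell_t(p_k)-\ell_t(a_k)|\le\sqrt r$. Therefore $\sum_{k\in I}\mu_k|\ell_t(a_k)|\le14r^2$. Since $\ell_t(a_i)$ is a linear function of $\bar a_i$, (10) yields

$$|\ell_t(a_i)|\le14r^2/\mu_i\qquad\text{whenever }\mu_i>0. \tag{12}$$

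**A triangular matrix.** Take any $m$ survivors $j_1,\dots,j_m$ of the last iterate, with dates $t_1<\dots<t_m$. By (∗), the matrix $M_{kl}:=\ell_{t_k}(p_{j_l})$ is triangular with unit diagonal. Split it into
$$M'_{kl}:=\ell_{t_k}(a_{j_l}),\qquad M''_{kl}:=\nabla\ell_{t_k}^Tz_{j_l}.$$
The rank of $M'$ is at most $r+1\le2r$. The matrix $M''$ is a product of two matrices, so $\|M''\|_*$ is at most the product of their Frobenius norms:

$$\|M''\|_*\le\Big(mr\epsilon\sum_k\lambda_{t_k}^2\Big)^{1/2}. \tag{13}$$

**Counting.** Put $\tau_0:=(4r)^{-2}$ and $\tau_{s+1}:=\tau_s^2$.

First take all the survivors with $\mu_i>\tau_0$, and suppose there are $m\ge64r$ of them. By (13) and part 2 of Lemma 3.1, $\|M''\|_*\le2\sqrt{mr}\le m/4$. By (12), Lemma 4.2 applies with $\beta=1/2$, $H=224r^4$ and $k=2r$. It gives
$$m\le4r\log_2(448\,m\,r^4),$$
and so $m=O(r\log2r)$.

Next let $\tau=\tau_s$ for some $s\ge0$, and suppose that $m=100r$ survivors have $\tau^2<\mu_i\le\tau$. By (11) and (13),
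$$\|M''\|_*\le m\sqrt{r\tau}\le\tau^{1/4}m/2 .$$
By (12), the entries of $M'$ have magnitude at most $14r^2\tau^{-2}\le\tau^{-3}$. Also $2m\le\tau^{-2}$. Lemma 4.2 now gives $\tau^{-m/8}\le\tau^{-10r}$, that is, $m\le80r$. This is a contradiction, so each such range holds fewer than $100r$ survivors.

By the second part of (11), only $O(\log\log\kappa)$ ranges are occupied. The returned set consists of the survivors and part of $K$, so the theorem follows. □

## 5 Coresets Can Be Larger Than Sparse Solutions

The construction uses a self-improving property of coresets. If a coreset omits only a small part of the optimal weight, then its solution is much more accurate than $\epsilon$ requires. The points are arranged so that this extra accuracy is impossible without one more point, and the argument then repeats.

**Theorem 5.1.** *Let $k,J\ge1$ be integers, and let $\epsilon=1/k$. There is a set $P$ of $kJ+1$ points, with $r(\epsilon)\le2k$ and $\log_2R\le3^{J+3}+1$, and a point $y\in\operatorname{conv}P$, such that the only $\epsilon$-coreset for $f(x)=-\frac12\|Ax-y\|^2$ is the whole set.*

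With $k=1$, all the points lie within distance one of a plane. Theorem 2.1 gives a solution with at most 11 nonzero entries and gap at most $\epsilon$. Yet the smallest coreset is arbitrarily large.

*Proof.* Put $\alpha_j:=2^{3^{j+3}}$ for $j\ge0$, so that $\alpha_j=\alpha_{j-1}^3$. Put $c_j:=(2^{-j},4^{-j})$. A *block* consists of the points
$$p_j:=(\alpha_jc_j,\ e_j)\in\mathbb R^2\oplus\mathbb R^J,\qquad j=1,\dots,J,$$
where the $e_j$ are the unit basis vectors. Let $P$ consist of the origin and $k$ copies of the block, placed in mutually orthogonal spaces. Then $W_{2k}\le1$, so $r(\epsilon)\le2k$. Also $R\le2\alpha_J$.

Give point $j$ of each block the weight $1/(k\alpha_j)$, and give the remaining weight to the origin. Call this weight vector $x^*$, and set $y:=Ax^*$.

Let $N$ be an $\epsilon$-coreset, and put $x:=x_N$ and $u:=y-Ax$. Then $v_i(x)=u^T(p_i-Ax)$, so
$$\|u\|^2=(x^*)^Tv(x)\le1/k .$$

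**The origin has positive weight.** Let $\varphi$ be the sum, over the blocks, of the first coordinate. It has norm $\sqrt k$, so $|\varphi(u)|\le1$. We have $\varphi(y)<1$, while $\varphi\ge2$ at every nonzero point of $P$. If the origin had weight zero in $x$, then $\varphi(u)<-1$, which is impossible.

Optimality of $x$ at the origin now gives $u^TAx=0$. Hence $v_i(x)=u^Tp_i$ for all $i$.

**No point is missing.** Fix a block. Let $X_l$ be $k$ times the weight of its $l$-th point in $x$. Let
$$U:=\sum_l(1/\alpha_l-X_l)\,p_l,$$
which is $k$ times the component of $u$ in this block. The coreset property gives $U^Tp_l\le1$ for all $l$. Optimality of $x$ gives $X_l\,U^Tp_l=0$ for all $l$, and $U^Tp_l\le0$ for the points in $N$.

Suppose that $j$ is the first point of the block missing from $N$. Then

$$\|U\|^2=\sum_l\frac{U^Tp_l}{\alpha_l}\le\sum_{l\ge j}\frac1{\alpha_l}\le\frac2{\alpha_j}. \tag{14}$$

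The last $J$ coordinates of $U$ show that $|1/\alpha_l-X_l|\le\|U\|$ for every $l$.

Let $\theta$ be the linear functional equal to the second coordinate minus $2^{-j-1}$ times the first. Its norm is at most 2, and $\theta(c_l)=2^{-l}(2^{-l}-2^{-j-1})$. Thus $0\le\theta(c_l)\le4^{-l}$ for $l\le j$, and $\theta(c_l)\le0$ for $l>j$. Moreover,
$$\sum_{l\ge j}\theta(c_l)\ \ge\ \tfrac124^{-j}-2^{-j-1}\sum_{l\ge j+2}2^{-l}\ \ge\ 4^{-j-1}.$$
Since $X_j=0$ and every $X_l$ is nonnegative,
$$2\|U\|\ \ge\ \theta(U)=\sum_l(1/\alpha_l-X_l)\,\alpha_l\,\theta(c_l)\ \ge\ 4^{-j-1}-\tfrac13\alpha_{j-1}\|U\| .$$
Hence $4^{-j-1}\le\alpha_{j-1}\|U\|$. By (14), the right side is at most $\sqrt{2/\alpha_{j-1}}$. This says that $3^{j+2}\le4j+5$, which is false for every $j\ge1$. □

In this example $\log\log\kappa=O(J+\log\log4k)$. So when $J\ge\log2k$, the size $kJ+1$ matches Theorem 4.1 up to an absolute constant.

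## 6 Specific Cases

### 6.1 Enclosing balls and margins

For the minimum enclosing ball, take $f(x)=\frac12(\sum_ix_i\|p_i\|^2-\|Ax\|^2)$. Suppose that the smallest ball containing an $\epsilon$-coreset has radius $\rho$. Then the concentric ball of radius $\sqrt{\rho^2+2\epsilon}$ contains $P$. For $0<\eta\le1$, the choice $\epsilon=\eta R^2/16$ therefore gives an expansion factor of at most $1+\eta$.

For a hard-margin classifier through the origin, let the $p_i$ be the feature vectors multiplied by their labels, and take $f(x)=-\frac12\|Ax\|^2$. If the best margin is $\gamma$, then the exact classifier of an $\eta\gamma^2$-coreset has margin at least $(1-\eta)\gamma$ on all the data.

### 6.2 Kernel methods

Let $P$ consist of feature vectors, with arbitrary signs, of points of $[0,1]^d$. In this subsection constants depend on $d$ and the kernel, and $\epsilon$ is small.

For the Matérn kernel of smoothness $\nu$, standard estimates for interpolation on a grid give $W_k=O((k+1)^{-\nu/d})$ [Wen05, Chapter 11]. By Theorem 3.4, Algorithm 1.1 finds a coreset of size
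$$O\big(\epsilon^{-d/(d+2\nu)}\big).$$
This improves the order $1/\epsilon$ for every $d$ and $\nu$. For the Laplace kernel, where $\nu=1/2$, the exponent is $d/(d+1)$.

The bound is optimal for nearest-point problems. The kernel matrix of a grid of $m$ points has least eigenvalue $\Omega(m^{-2\nu/d})$ [Wen05, Chapter 12]. The last step in the proof of Theorem 2.2 then shows that any half of the grid leaves error $\Omega(m^{-1-2\nu/d})$.

For the Gaussian kernel, truncating the Taylor expansion of the feature map below degree $q$ gives $W_{q^d}^2\le C^q/q!$. Part 2 of Theorem 3.4 then gives coreset size
$$O\Big(\big(\log(1/\epsilon)/\log\log(1/\epsilon)\big)^d\Big).$$

Since these are coresets in Clarkson's sense, the sizes can be substituted directly into his tail estimate for random data [Cla10, Theorem 6.1].

## 7 Conclusions

Coresets and sparse solutions have the same order of size when the widths decay like a power. In general they do not, and for each fixed sparsity above a constant, the worst coreset size grows as $\log\log(R^2/\epsilon)$.

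One gap remains. I have not been able to remove the term $r\log2r$ from Theorem 4.1, or to show that it is needed. It matters only when $\log\kappa$ is smaller than every power of $r$. The volume arguments also depend on the Euclidean norm, and the corresponding question for other norms is left open.
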